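# Suboptimal Shrinking Horizon MPC with an Order-Optimal Total Iteration Count for Plants of Spectral Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total number of warm-started projected gradient iterations that shrinking horizon Model Predictive Control (SH-MPC) needs to reach a terminal set in $N$ steps, despite disturbances, is determined for controllable input-constrained linear plants of spectral radius one. Step sizes are at most the reciprocal of the Lipschitz constant of the gradient. For a small disturbance ball independent of $N$, and nonincreasing terminal weights at most proportional to the remaining horizon, the number is $\Theta(N^{2(p-q)}+\log N)$. Here $p$ and $q$ are the largest and smallest sizes of a Jordan block on the unit circle. The Hessian condition numbers that govern existing bounds sum to order $N^{2p+1}$. If $p=1$, then $O(\log N)$ iterations keep the terminal error bounded at every disturbance level below the limit beyond which no controller can. For lossless plants near this limit and a sufficiently large terminal set, a constant terminal weight $\omega$ is shown to cost $\Theta(\omega+\log N)$ iterations.

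*Key words:* Model Predictive Control, Shrinking Horizon, Iteration Complexity

## 1 Introduction

Shrinking horizon Model Predictive Control (SH-MPC) steers a plant into a terminal set at a fixed instant $N$ by posing, at instant $k$, an Optimal Control Problem (OCP) over the remaining $N-k$ steps. When the OCPs are treated with the warm-started projected gradient method (PGM), the basic design question is how many iterations the maneuver requires.

Sufficient iteration bounds were derived by Leung and Kolmanovsky [5], building on [6]. They keep the plan nearly optimal at every instant and are proportional to the Hessian condition number, up to a logarithmic factor. Van Leeuwen and Kolmanovsky [10] reduced these bounds by lowering the terminal weight during the maneuver, using the reachable set estimates of [7]. Iteration bounds for a single OCP are given in [9], and horizon-independent conditioning for stable or prestabilized plants is studied in [8]. These works do not give the number of iterations that arrival requires. They leave open whether the condition number measures this number, and whether a lower weight reduces it or only reduces a bound on it.

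This paper addresses both questions for controllable plants of spectral radius one, with step sizes at most the reciprocal of the Lipschitz constant of the gradient. Let $p$ and $q$ be the largest and smallest sizes of a Jordan block on the unit circle. Undamped oscillators and double integrators have $p=q$, and the Clohessy–Wiltshire rendezvous model has $p=2$, $q=1$. The results are as follows.

* For a small disturbance ball independent of $N$ and nonincreasing weights $\omega_k=O(N-k)$, the least total number of PGM iterations is $\Theta(N^{2(p-q)}+\log N)$. For the fast gradient method (FGM) it is $\Theta(N^{p-q}+\log N)$ (Theorem 3). The lower bounds allow any online stopping rule. For the spacecraft in [5,10], order $\log N$ replaces a sum of condition numbers of order $N^3$.
* If $p=1$, then $O(\log N)$ iterations with such weights keep the terminal error bounded at every disturbance level strictly below the limit for arbitrary controllers (Theorem 4).
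* For lossless plants near that limit, with a large enough terminal set, a constant weight $\omega$ costs $\Theta(\omega+\log N)$ PGM iterations. Lowering it to $\min\{\omega,N-k\}$ removes the first term (Corollary 2).

The iterations are placed at geometrically spaced instants. Such spacing is classical for midcourse corrections [2], and infrequent exact re-solving is known in stochastic resource allocation [3]. The new ingredient is the accuracy that each solve needs, which is so coarse that a bounded number of iterations suffices when $p=q$.

Notation: $\|x\|_W^2=x^\top Wx$, $\rho(A)$ is the spectral radius, and $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$. The letters $c,C$ denote positive constants that may change between lines. They may depend on the fixed problem data, but never on the horizon or the terminal weights. No attempt is made to optimize them.

## 2 Preliminaries and Suboptimal Shrinking Horizon MPC

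The plant is
$$x_{k+1}=Ax_k+Bu_k+d_k,\qquad u_k\in\mathcal U\subset\mathbb R^m,\quad d_k\in\mathcal D\subset\mathbb R^n, \tag{1}$$
where $\mathcal D$ is compact and contains the origin. The goal is $x_N\in\Omega=\{x\mid F(x)\le\alpha\}$, where $F(x)=\|x\|_P^2$. For a remaining horizon $h=N-k$ and a weight $\omega\ge0$, the cost of a plan $z=(\mu_0,\dots,\mu_{h-1})$ is
$$J_h^\omega(x,z)=\omega F(\xi_h)+\sum_{i=0}^{h-1}l(\xi_i,\mu_i),\qquad \xi_0=x,\quad \xi_{i+1}=A\xi_i+B\mu_i, \tag{2}$$
with $l(x,u)=\|x\|_Q^2+\|u\|_R^2$. Its minimum over $\mathcal U^h$ is $V_h^\omega(x)$, attained at $z^*$ with trajectory $\xi^*$. We write $J_h^\omega(0,z)=z^\top H_h^\omega z$ and $L_h^\omega=\lambda_{\max}(H_h^\omega)$.

**Assumption 1.** $\mathcal U$ is a compact convex neighborhood of the origin.

**Assumption 2.** $(A,B)$ is controllable, $Q,R,P\succ0$, and $\alpha>0$.

**Assumption 3.** $\rho(A)=1$.

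At $k=0$ the warm start $z^0$ is zero. Afterwards it is the previous plan with its first entry removed. At instant $k$ the controller performs $\ell_k\ge0$ iterations on $J=J_h^{\omega_k}(x_k,\cdot)$,
$$z^{j+1}=\Pi_{\mathcal U^h}\big(w^j-\tfrac{\eta_k}{2}\nabla J(w^j)\big),\qquad w^j=z^j+\beta_j(z^j-z^{j-1}), \tag{3}$$
where $\Pi$ is the Euclidean projection, $z^{-1}=z^0$, and $0<\eta_k\le1/L_h^{\omega_k}$. It then applies the first entry of the plan. The PGM has $\beta_j=0$, and the FGM uses the FISTA coefficients $\beta_j\in[0,1)$.

A *rule* selects $\omega_k,\ell_k,\eta_k$ as functions of $x_0,\dots,x_k$. It is *safe from $x_0$* if $x_N\in\Omega$ for every disturbance sequence. Its *count* is the supremum of $\sum_k\ell_k$ over these sequences.

We use two standard facts ([1], Theorems 10.16, 10.21 and 10.34). For every $y\in\mathcal U^h$,
$$J(z^{j+1})+\eta_k^{-1}\|z^{j+1}-y\|^2\le J(y)+\eta_k^{-1}\|w^j-y\|^2. \tag{4}$$
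Define the *effort* as $\tau_k=\ell_k\eta_k$ for the PGM and $\tau_k=\ell_k^2\eta_k/4$ for the FGM. For $\ell_k\ge1$,
$$J(z^{\ell_k})-J(z^*)\le\|z^0-z^*\|^2/\tau_k\le h\,(\operatorname{diam}\mathcal U)^2/\tau_k. \tag{5}$$

### 2.1 Regularity Properties

Assumptions 1–3 hold throughout this subsection. Fix a complex Jordan basis that is closed under conjugation. A block $b$ with $|\lambda_b|=1$ has size $p_b\in[q,p]$, basis vectors $e_{b,j}$, and coordinates $x_{b,j}$, ordered so that
$$(A^ix)_{b,j}=\sum_{a=0}^{j-1}\binom ia\lambda_b^{\,i-a}x_{b,j-a}. \tag{6}$$
Put $r_b(x)=\max_j|x_{b,j}|^{1/j}$. The strictly stable component $x_{\rm s}$, if present, is treated as one more block, with $p_b=0$ and $r_b(x)=\|x_{\rm s}\|^2$. Define
$$\sigma(x)=1+\max_br_b(x),\qquad \varphi(x)=\max_br_b(x)^{2p_b+1}.$$
These bound the time and the cost needed to remove $x$. Note that $\sigma(x+y)\le2\sigma(x)+2\sigma(y)$.

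**Lemma 1.** *Let $y_{i+1}=Ay_i+v_i$ with $\|v_i\|\le1+\|B\|\operatorname{diam}\mathcal U$. There are $C_1,C_2\ge1$ such that the following hold.*

*(a) $\sigma(y_i)\le C(\sigma(y_0)+i)$. If $y_0=0$ and all $\|v_i\|\le\bar d\le1$, then $\sigma(y_i)\le C(1+\bar d^{1/p}i)$.*

*(b) If $t\ge n$ is an integer and $r_b(y_0)\ge C_1t$, then $\sum_{i<t}\|y_i\|^2\ge t^{2p_b+1}$.*

*(c) Without disturbances, inputs in $\mathcal U$ can steer any $x$ to the origin within $C_2\sigma(x)$ steps at total stage cost at most $C(1+\varphi(x))$. Hence $V_h^\omega(x)\le C(1+\varphi(x))$ for every $\omega$ when $h\ge C_2\sigma(x)$.*

*(d) For $h\ge C$, both $L_h^\omega$ and $\kappa(H_h^\omega)$ lie between $ch^{2p-1}(h+\omega)$ and $Ch^{2p-1}(h+\omega)$.*

**PROOF.** (a) By (6), the free response in coordinate $(b,j)$ is at most $C(r_b(y_0)+i)^j$, and the forced response is at most $Ci^j\sup\|v\|$. The stable component is at most $C(1+\|y_{0,\rm s}\|)$.

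(b) For the stable block the term $i=0$ suffices. For a block on the unit circle, let
$$f_i=\Big(t^{-a}\binom ia\Big)_{a=0}^{p_b-1},\qquad \Phi_t=\frac1t\sum_{i<t}f_if_i^\top .$$
The matrix $\Phi_t$ is positive definite for $t\ge n$. It converges to the Gram matrix of the functions $s^a/a!$ on $[0,1]$. Thus $\Phi_t\succeq cI$ for all $t\ge n$.

By (6), the root mean square over $i<t$ of the free response in coordinate $(b,p_b)$ is therefore at least
$$ct^{p_b}\max_j|y_{0,b,j}|t^{-j}\ge cC_1t^{p_b}.$$
The forced response is at most $Ct^{p_b}$. A large $C_1$ gives the claim.

(c) First steer $y_0=x$ to zero using an unrestricted vector $v_i$ of small norm. The blocks can then be handled separately.

For a block on the unit circle and $t\ge\max\{n,r_b(x)\}$, take $v_{t-1-i}=\lambda_b^{-i}(f_i^\top\zeta)e_{b,1}$ for $i<t$. By (6), the condition that this block vanish at time $t$ is a linear system for $\zeta$ with matrix $\Phi_t$ and right side of norm at most $Cr_b(x)/t$. If $t$ is a large multiple of $1+r_b(x)$, then $v_i$ is as small as desired. The squared state norms of this block sum to at most $Ct^{2p_b+1}$.

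The stable component is left to decay until it is small, and is then cancelled in one step. This takes time and squared state norm at most $C(1+\|x_{\rm s}\|^2)$. Add the inputs of all blocks and take real parts.

Now choose $K$ with $A+BK$ nilpotent, and set $\mu_i=K(\xi_i-y_i)$ with $\xi_0=x$. Then
$$\xi_{i+1}-y_{i+1}=(A+BK)(\xi_i-y_i)-v_i .$$
Hence $\mu_i\in\mathcal U$ if the $v_i$ are small enough, and $\xi$ vanishes $n$ steps after $y$ and $v$ do. The inputs and the tracking error add a bounded cost per step.

(d) With $x=0$, the bound $\|A^i\|\le C(1+i)^{p-1}$ gives $\|\xi_i\|^2\le Ch^{2p-1}\|z\|^2$. This is the upper bound on $L_h^\omega$.

For a block of size $p$, controllability provides $w\in\mathbb C^m$ with $(Bw)_{b,1}=1$. The input $\mu_i=\lambda_b^iw$ yields $|\xi_{i,b,p}|=\binom ip+O(i^{p-1})$, and its Rayleigh quotient gives the lower bound.

Finally, $\lambda_{\min}(R)\le\lambda_{\min}(H_h^\omega)\le C$, because some nonzero input of length $n+1$ leads from the origin back to the origin. ∎

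The next lemma shows that the optimal trajectory settles in time $O(\sigma(x))$ for every weight, even though the input may saturate. It applies the cost-to-go decay argument of MPC without terminal constraints (see [4]) one Jordan block at a time.

**Lemma 2.** *There is $C_3$ such that, for all $\omega\ge0$ and $h\ge C_3\sigma(x)$,*
$$\|\xi_i^*\|^2\le C_3/h,\qquad h/4\le i\le h.$$

**PROOF.** Let $\psi_i=V_{h-i}^\omega(\xi_i^*)$ be the cost-to-go. Starting from $i_0=0$, put $\varphi_j=\varphi(\xi^*_{i_j})$, and stop if $\varphi_j<(nC_1)^{2p+1}$. Otherwise select a block that attains $\varphi_j$, let $\varrho_j$ be its value of $r_b$, and set $i_{j+1}=i_j+\lfloor\varrho_j/C_1\rfloor$. This increment is at least $n$.

Consider any initial segment of this construction on which
$$h-i_j\ge C_2\sigma(\xi^*_{i_j}). \tag{7}$$
On it $i_{j+1}\le h$, and Lemma 1(b),(c) give
$$c\varphi_j\le\psi_{i_j}-\psi_{i_{j+1}}\le\psi_{i_j}\le C\varphi_j.$$
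Thus $\psi_{i_j}$ decreases geometrically, and $\varphi_{j'}\le C(1-c)^{j'-j}\varphi_j$ for $j'\ge j$.

If a block is first selected at step $j$, all steps that select it therefore have total duration at most $C\varrho_j$. By Lemma 1(a), this is at most $C'(\sigma(x)+i_j)$.

Order the blocks by first selection, and let $S_a$ be the total duration of the steps that select one of the first $a$ blocks. Block $a+1$ is first selected no later than time $S_a$, so
$$\sigma(x)+S_{a+1}\le(1+C')(\sigma(x)+S_a).$$
The segment consequently ends by time $C''\sigma(x)$, where $C''=(1+C')^n$ does not depend on $C_3$. For large $C_3$, Lemma 1(a) then shows that (7) also holds at the next index. By induction, the construction stops by time $C''\sigma(x)\le h/8$, with cost-to-go at most $C$.

Some $i\in[h/8,h/4]$ therefore has $\|\xi_i^*\|^2\le C/h\le1$. Scaling the steering input of a unit vector from Lemma 1(c) gives $\psi_i\le C\|\xi_i^*\|^2\le C/h$. This bounds all later stage costs, and hence also $\|\xi_h^*\|^2$. ∎

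**Lemma 3.** *For each $\delta\in(0,1)$ there is $M$ with the following property. If $\delta h\ge n$ and $\tau_k\ge Mh^{-2q}$, then the computed plan satisfies $\sigma(\xi_i-\xi_i^*)\le C\delta h$ for all $i\le h$. The constant $C$ does not depend on $\delta$.*

**PROOF.** Let $z$ be the computed plan, $y=\xi-\xi^*$ and $t=\lceil\delta h\rceil$. Since $J$ is quadratic and $\nabla J(z^*)^\top(z-z^*)\ge0$, inequality (5) gives
$$\lambda_{\min}(Q)\sum_{i<h}\|y_i\|^2+\lambda_{\min}(R)\|z-z^*\|^2\le J(z)-J(z^*)\le Ch^{2q+1}/M. \tag{8}$$
For large $M$ we obtain $\sum_{i<h}\|y_i\|^2<t^{2q+1}$. By Lemma 1(b), $r_b(y_i)<C_1t$ for every block on the unit circle and every $i\le h-t$. The stable component is bounded because $y_0=0$. Lemma 1(a) covers the last $t$ indices. ∎

## 3 Scheduling of the Iterations

For $\varepsilon\in(0,1)$, let $\mathcal X_N(\varepsilon)$ be the set of initial states whose optimal trajectory for $J_N^{\omega_0}$ visits $\Omega$ by time $(1-\varepsilon)N$.

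By Lemma 2, for large $N$ the set $\mathcal X_N(1/2)$ contains $\{\sigma\le N/C_3\}$. For fixed $C'$ and large $N$ it also contains $\{V_N^{\omega_0}\le C'N\}$. Indeed, such a trajectory has a bounded state before time $N/8$, and Lemma 2 applies to its tail. In particular, it contains the reachable set estimate used in [10] when $\omega_0=O(N)$.

Given an integer $h_0$, define the *checkpoints*
$$\mathcal H=\{N\}\cup\{2^jh_0\mid j\ge0,\ 2^jh_0\le\varepsilon N\}.$$
The controller iterates only when $N-k\in\mathcal H$. At all other instants it applies the stored plan.

**Theorem 1.** *Let Assumptions 1–3 hold and $\varepsilon\in(0,1)$. There are $h_0,M,\bar d_0>0$ such that the following holds for all $N\ge h_0/\varepsilon$ and all weights $\omega_k\ge0$. Suppose that $\|d\|\le\bar d_0$ on $\mathcal D$, that*
$$\tau_{N-h}\ge Mh^{-2q}\quad\text{for all }h\in\mathcal H, \tag{9}$$
*and that $\ell_k=0$ at the other instants. Then the rule is safe from every $x_0\in\mathcal X_N(\varepsilon)$. Condition (9) can be met with at most*
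$$C\sum_{h\in\mathcal H}h^{2(p-q)}\Big(1+\frac{\omega_{N-h}}h\Big) \tag{10}$$
*PGM iterations. For the FGM, each summand is replaced by its square root.*

**PROOF.** We show by induction that
$$\sigma(x_{N-h})\le h/C_3 \tag{11}$$
at every checkpoint $h<N$. Let $h>h'$ be consecutive checkpoints, so $h'\ge\varepsilon h/2$. Let $\xi^*$ be the optimal trajectory of the OCP at $h$.

First, $\|\xi^*_{h-h'}\|\le C$. If $h<N$, then $h'=h/2$, and this follows from (11) and Lemma 2. If $h=N$, the trajectory visits $\Omega$ no later than time $N-h'$, with at least $h_0$ steps remaining. For large $h_0$, Lemma 1(c) bounds its cost-to-go there by $C$.

The state $x_{N-h'}$ is the sum of $\xi^*_{h-h'}$, the planning error, and the disturbance response. Lemmas 3 and 1(a) give
$$\sigma(x_{N-h'})\le C\big(1+\delta h+\bar d_0^{1/p}h\big),$$
where $C$ is independent of $\varepsilon,\delta,h_0$. Take $\delta$ and $\bar d_0^{1/p}$ to be small multiples of $\varepsilon$, take $h_0\ge\max\{2CC_3,n/\delta\}$, and take $M$ from Lemma 3. Then (11) holds at $h'$.

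At the last checkpoint, Lemma 2 gives $\|\xi^*_{h_0}\|_P\le\sqrt\alpha/3$ if $h_0$ is large. Fix such an $h_0$. By (8), increasing $M$ makes the $P$-norm of the terminal planning error at most $\sqrt\alpha/3$. Decreasing $\bar d_0$ does the same for the disturbance response over the last $h_0$ steps. Hence $x_N\in\Omega$.

The count (10) follows from Lemma 1(d) with $\eta_k=1/L_h^{\omega_k}$. ∎

**Remark 1.** The PGM count at a checkpoint is of order $\kappa(H_h^\omega)/h^{2q}$. One iteration takes a forward simulation, an adjoint simulation, and $h$ projections onto $\mathcal U$. If $p=q$ and $\omega_k=O(N-k)$, the whole maneuver therefore takes $O(N)$ arithmetic operations and projections. This is the order of a single simulation of the plant.

## 4 Optimality

### 4.1 Lower Iteration Bounds

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal D$ contain the ball of radius $\bar d>0$ about the origin. There is $c>0$ such that, for all large $N$, every rule that is safe from $x_0=0$ satisfies the following.*

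*(i) Its count is at least $c\log N$ if $\rho(A)=1$, and at least $cN$ if $\rho(A)>1$.*

*(ii) Suppose that $\rho(A)=1$ and that the weights are nonincreasing with $N+\omega_0\le\Lambda(N+\omega_{N-1})$. Then the count is at least $cN^{2(p-q)}/\Lambda$ for the PGM and at least $cN^{p-q}/\sqrt\Lambda$ for the FGM.*

*(iii) If $\rho(A)=1$ and $p>q$, the PGM count is at least $cN^{2(p-q)-1}$ for arbitrary weights.*

**PROOF.** (i) Write $\rho=\rho(A)$. Let $g$ be the real part of an eigenvector of $A^\top$ for an eigenvalue of modulus $\rho$, with the eigenvector chosen real if the eigenvalue is real. Then $c\rho^i\le\|g^\top A^i\|\le C\rho^i$.

Call $g^\top\xi_h$ the *miss* of a plan with remaining horizon $h$. From any state reached by a safe rule, some admissible input leads into $\Omega$ without further disturbances. Since $\mathcal U$ is bounded, every admissible plan from that state has miss of modulus at most $C(1+\sum_{i<h}\rho^i)$.

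Choose $d_k$ of norm $\bar d$ and parallel to $(A^\top)^{N-k-1}g$, with the sign that increases the modulus of the current miss. If no iteration occurs strictly between the remaining horizons $h>h'$, the bound on the miss of the warm start at $h'$ gives
$$c\bar d\sum_{h'\le i<h}\rho^i\le C\Big(1+\sum_{i<h'}\rho^i\Big).$$
This forces $h+1\le C(h'+1)$ if $\rho=1$, and $h-h'\le C$ if $\rho>1$. The horizon must fall from $N$ to $0$, which proves (i).

(ii) Let $b$ be a block of size $q$ on the unit circle. Apply
$$d_k^\circ=d'\operatorname{Re}\big(\lambda_b^{k+1}e_{b,1}\big),$$
where $d'>0$ is small enough that $\|d_k^\circ\|\le\bar d/2$. This sequence contributes at least $d'N/2$ in modulus to $x_{N,b,1}$, and each input contributes at most $C\|u_k\|$. Since $\mathcal U$ is bounded, there is $\gamma\in(0,1)$ such that arrival requires
$$\sum_{k\le(1-\gamma)N}\|u_k\|\ge cN. \tag{12}$$

Let $\Delta_1,\dots,\Delta_K$ be the increments $z^{j+1}-z^j$ of all iterations at these instants. The initial plan is zero, so the vector of inputs in (12) is a restriction of the sum of these increments, padded with zeros. Therefore
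$$\sum_{j=1}^K\|\Delta_j\|\ge c\sqrt N. \tag{13}$$

Let $E_k^-$ and $E_k^+$ be the plan costs before and after the iterations at instant $k$. Inequality (4) with $y=z^j$ shows that $J(z^j)+\eta_k^{-1}\|z^j-z^{j-1}\|^2$ is nonincreasing in $j$. Thus $E_k^+\le E_k^-$, and every increment at instant $k$ has squared norm at most $\eta_kE_k^-$. For the PGM, (4) shows moreover that these squared norms sum to at most $\eta_k(E_k^--E_k^+)$.

Removing the first stage and lowering the weight do not increase the cost, and $\sqrt{J_h^\omega}$ is a norm in $(x,z)$. Also $\|A^id_k^\circ\|\le C(1+i)^{q-1}$. Hence
$$\sqrt{E_{k+1}^-}\le\sqrt{E_k^+}+\epsilon_N,\qquad \epsilon_N^2=CN^{2q-2}(N+\omega_0).$$
Since $E_0^-=0$, this gives $E_k^-\le k^2\epsilon_N^2$ and $E_{k+1}^--E_k^+\le(2k+1)\epsilon_N^2$. Consequently both $\max_kE_k^-$ and $\sum_k(E_k^--E_k^+)$ are at most $N^2\epsilon_N^2$.

For $k\le(1-\gamma)N$, Lemma 1(d) gives $\eta_k\le CN^{1-2p}/(N+\omega_k)$. Put $S=C\Lambda N^{1-2(p-q)}$. We conclude that $\sum_j\|\Delta_j\|^2\le S$ for the PGM and $\max_j\|\Delta_j\|^2\le S$ for the FGM. Then (13) yields $KS\ge cN$ and $K^2S\ge cN$, respectively.

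(iii) Apply $d_k=d_k^\circ-Bu_k$ as long as $k\le(1-\gamma)N$ and $\|Bu_k\|\le\bar d/2$, and apply $d_k^\circ$ afterwards. While the inputs are being cancelled, $x_k$ is the response to $d^\circ$ alone. Since $h\ge\gamma N$,
$$J_h^{\omega_k}(x_k,0)\le Ch^{2q}(h+\omega_k).$$
By (4) with $y=0$ and Lemma 1(d), each iteration then increases $\|z\|^2$ by at most $CN^{1-2(p-q)}$. Shifting does not increase $\|z\|$.

If the count is below $cN^{2(p-q)-1}$ for a small $c$, the cancellation therefore continues for all $k\le(1-\gamma)N$. The plant moves as it would under $d^\circ$ with these inputs equal to zero. By (12), it misses $\Omega$. ∎

Theorems 1 and 2 combine to give the main result.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$ and $\bar\omega\ge0$. Let $\mathcal D$ be a ball about the origin of radius $\bar d\in(0,\bar d_0]$. For each $N$, prescribe nonincreasing weights with $0\le\omega_k\le\bar\omega(N-k)$. As $N\to\infty$, the least count of a rule that is safe from the origin is*
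$$\Theta\big(N^{2(p-q)}+\log N\big)\ \text{ for the PGM},\qquad \Theta\big(N^{p-q}+\log N\big)\ \text{ for the FGM}.$$
*These orders are attained by an offline schedule that is safe from all of $\mathcal X_N(\varepsilon)$.*

**PROOF.** If $p=q$, the sum (10) has $O(\log N)$ bounded terms. If $p>q$, it is bounded by a geometric sum. The lower bounds are Theorem 2(i),(ii) with $\Lambda=1+\bar\omega$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold and allow arbitrary weights. PGM rules with count $o(N)$ that are safe from the origin exist for some fixed disturbance ball of positive radius if and only if either $\rho(A)<1$, or $\rho(A)=1$ and $p=q$.*

**PROOF.** Necessity follows from Theorem 2(i),(iii). If $\rho(A)<1$, the zero input is safe for a small ball. The remaining case is Theorem 1. ∎

**Remark 2.** The method of [10] also permits prediction beyond $N$ and a zero warm start. The proofs of Theorem 2(i),(iii) are unchanged if, at instants with $\ell_k\ge1$, the plan may be extended by zeros or reset to zero.

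Two cases are not settled here. For $p>q$ and unrestricted weights, a factor $N$ separates (iii) from (10). Also, the longer step $2/(\lambda_{\max}+\lambda_{\min})$ behind the bounds of [5,10] is covered only by the argument for (i).

### 4.2 Value Function Decay under Large Disturbances

When $p=1$, the disturbance need not be small. For $g\in\mathbb R^n$, define
$$D_s(g)=\sum_{i<s}\max_{d\in\mathcal D}g^\top A^id,\qquad U_s(g)=\sum_{i<s}\max_{u\in\mathcal U}\big(-g^\top A^iBu\big).$$
Let $\mathcal C$ be the real invariant subspace of $A^\top$ for the eigenvalues on the unit circle. On $\mathcal C$, the powers of $A^\top$ are equidistributed in a compact group. Hence $D_s/s$ and $U_s/s$ converge to limits $D$ and $U$, uniformly on the unit sphere of $\mathcal C$. Controllability gives $U(g)\ge c\|g\|$ on $\mathcal C$. The *disturbance level* is
$$\theta=\max_{g\in\mathcal C\setminus\{0\}}D(g)/U(g).$$

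**Theorem 4.** *Let Assumptions 1–3 hold with $p=1$.*

*(a) If $\theta>1$, then for large $N$ there is a disturbance sequence that forces $\|x_N\|\ge cN$ from $x_0=0$, whatever inputs in $\mathcal U$ are applied.*

*(b) If $\theta<1$, there are $c_0,M,\alpha_0>0$ and, for each $N$, a set $\mathcal H$ of $O(\log N)$ checkpoints with the following property. For arbitrary weights, a rule that satisfies (9) and iterates only at the checkpoints achieves $F(x_N)\le\alpha_0$ whenever $\sigma(x_0)\le c_0N$. The count (10) remains valid. It is $O(\log N)$ if $\omega_k=O(N-k)$, and $O(\omega+\log N)$ if $\omega_k\equiv\omega$.*

**PROOF.** (a) Take a unit vector $g$ that attains $\theta$ and the disturbances that attain $D_N(g)$. Then $g^\top x_N\ge D_N(g)-U_N(g)\ge cN$.

(b) The powers of $A$ are bounded. Write $x=x_{\rm c}+x_{\rm s}$, and let $W=\sup_hV_h^0$. This function is convex, and Lemma 1(b),(c) give
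$$c\|x_{\rm c}\|^3-C\le W(x)\le C\big(1+\|x_{\rm c}\|^3+\|x_{\rm s}\|^2\big). \tag{14}$$
Every admissible nominal trajectory from $x$ satisfies
$$W(x)\le\sum_{i<s}l(\xi_i,\mu_i)+W(\xi_s). \tag{15}$$

*Local estimates.* Let $h$ be large and $\sigma(x)\le h/C_3$. Following the optimal trajectory for $\omega=0$ until time $\lceil h/4\rceil$ and then steering to the origin shows, by Lemma 2, that $V_h^\omega(x)\le W(x)+C$. The optimal terminal state is bounded for every $\omega$. Applying (15) from $\xi_s^*$ therefore gives
$$\sum_{i<s}l(\xi_i^*,\mu_i^*)+W(\xi_s^*)\le W(x)+C,\qquad s\le h. \tag{16}$$

Next apply the inputs that attain $V_h^0(x)$ from the two states $x\pm w$, where $\|w\|=O(h)$. By (14) and (15),
$$W(x+w)+W(x-w)\le2W(x)+C(1+h\|w\|^2).$$
Let $g$ be a subgradient of $W$ at $x$. Then $\|g\|\le Ch^2$ by (14), and
$$0\le W(x+w)-W(x)-g^\top w\le C(1+h\|w\|^2). \tag{17}$$

*Checkpoints.* Let $\vartheta>0$ be small. The integers $s$ for which $A^s$ is within $\vartheta^2$ of the identity on the unit-circle subspace have bounded gaps, by recurrence in a compact group. Thus, for $h\ge h_0(\vartheta)$, one of them lies in $[\vartheta h,2\vartheta h]$. Start at $h=N$ and pass from $h$ to $h-s$ as long as $h\ge h_0$. The values $h\ge h_0$ so obtained form $\mathcal H$. They decrease geometrically, which gives the stated counts.

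*One interval.* Let $x$ be the state at checkpoint $h$, with $\sigma(x)\le h/C_3$. Below, the constants in $O(\cdot)$ do not depend on $\vartheta$, and $h_0$ is large in terms of $\vartheta$.

Since $\|x_{\rm s}\|\le\sqrt h$, we have $\|A^sx-x\|\le C\vartheta^2h$. For $\|w\|=O(s)$, (17) gives
$$W(A^sx+w)=W(x)+g^\top w+O(\vartheta^2h^3). \tag{18}$$
Put $Y=\sum_{i<s}\|A^ix\|_Q^2\ge cs\|x_{\rm c}\|^2$. Every admissible input has stage cost $Y+O(\vartheta^2h^3)$ over the first $s$ steps. Substituting (18) in (15) and (16) gives, respectively,
$$U_s(g)\le Y+O(\vartheta^2h^3),\qquad g^\top(\xi_s^*-A^sx)\le-Y+O(\vartheta^2h^3).$$

Set $\theta'=(1+\theta)/2$. The stable component of $g$ contributes only $O(h^2)$ to $D_s$ and $U_s$. Hence $D_s(g)\le\theta'U_s(g)+O(h^2)$. Lemma 3 with $\delta=\vartheta^2$ gives $\|\xi_s-\xi_s^*\|\le C\vartheta^2h$ for the computed plan. By (18), the true state $x^+$ after $s$ steps satisfies
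$$W(x^+)\le W(x)-c(1-\theta')s\|x_{\rm c}\|^2+C\vartheta^2h^3. \tag{19}$$

*Induction.* We claim that $W(x_{N-h})\le(\gamma h)^3$ along this sequence of horizons, for a small $\gamma>0$. It holds at $h=N$ if $c_0$ is small. Exponential decay of the stable modes gives $\|x_{N-h,\rm s}\|^2\le C(1+c_0h)$. With (14), the claim at $h$ thus implies $\sigma(x_{N-h})\le h/C_3$, so (19) applies.

If $W(x)\ge(\gamma h)^3/2$, then $\|x_{\rm c}\|\ge c\gamma h$. Choose $\gamma$ small relative to $1-\theta'$, and then $\vartheta$ small relative to $(1-\theta')\gamma^2$. Inequality (19) gives
$$W(x^+)\le\gamma^3(h^3-3h^2s)\le\gamma^3(h-s)^3.$$
If $W(x)<(\gamma h)^3/2$, then (19) gives $W(x^+)\le\gamma^3(h-s)^3$ for small $\vartheta$ as well.

When the sequence first falls below $h_0$, the state is bounded and fewer than $h_0$ steps remain. Hence $F(x_N)$ is bounded independently of $N$. ∎

### 4.3 The Cost of the Terminal Weight

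Call the plant *lossless* if $A$ is diagonalizable with all eigenvalues on the unit circle. We show that the factor $1+\omega/h$ in (10) is necessary for such plants at high disturbance levels. The terminal cost spreads each correction evenly over the remaining horizon, so successive corrections accumulate near the deadline. The stage cost moves them earlier, but a large weight shortens the step and suppresses this effect.

**Theorem 5.** *Let Assumptions 1 and 2 hold for a lossless plant. There is $\theta_0<1$, depending only on $A,B,P,\mathcal U$, with the following property. Suppose that $\mathcal D$ is a neighborhood of the origin and $\theta>\theta_0$. Then there are $\Gamma,h_0,c>0$ such that, for every integer $h_1\in[h_0,N/\Gamma]$, every PGM rule that is safe from the origin has*
$$\sum_{k:\ h_1\le N-k\le\Gamma h_1}\ell_k\eta_k\ge c\,h_1^{-2} \tag{20}$$
*for some disturbance sequence. If $\omega_k\ge\omega$ on this window, the window contains at least $c(1+\omega/h_1)$ iterations for that sequence.*

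**PROOF.** Use coordinates in which $P=I$. Put $B_i=A^iB$ and $G_h=\sum_{i<h}B_iB_i^\top$. Diagonalizing $A$ and summing geometric series gives $G_h=hG+O(1)$, and controllability gives $G\succ0$. Also $L_h^\omega\ge\omega\|G_h\|$.

Let $\mathcal U$ contain the ball of radius $r_0$ about the origin. Fix $a_0>0$ and define $\theta_0$ so that
$$a_0\sup_i\|B_i\|<r_0\lambda_{\min}(G),\qquad \theta_0=1-\frac{a_0}{\sqrt n\,\max_{\|g\|=1}U(g)}. \tag{21}$$
Let the unit vector $g$ attain $\theta$. Choose a unit eigenvector $e$ of $G$, with eigenvalue $\gamma$, such that $g^\top e\ge n^{-1/2}$. Choose $d'>0$ with $d'A^{-i}e\in\mathcal D$ for all $i\ge0$, and an integer $\Gamma$ with $d'\ln\Gamma\ge2a_0$.

Suppose that the left side of (20) is always at most $\epsilon h_1^{-2}$. Constants may now depend on $\Gamma$, and $o(\cdot)$ refers to $h_1\to\infty$, $\epsilon\to0$. Apply no disturbance until the remaining horizon is $\Gamma h_1$, so that the state and the plan are still zero. From then on apply $d_k=d'A^{-(N-k-1)}e$.

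Let $y$ be the terminal state predicted by the current iterate, and write $\nu=\eta_k\omega_k$. The entry of $\frac12\nabla J$ for the input at instant $N-1-i$ is $\omega_kB_i^\top y+O(h_1^2)$. While the projection is inactive, that entry of the plan is therefore
$$-B_i^\top\pi+o(1), \tag{22}$$
where $\pi$ is the sum of $\nu y$ over the past iterations. An iteration maps $y$ to $(I-\nu G_h)y+O(\eta_kh_1^3)$, and a time step adds $d'e$ to $y$.

We compare $y,\pi$ with two scalars $\bar y,\bar\pi$ that start at zero. With $\gamma_h=e^\top G_he=h\gamma+O(1)$, an iteration maps
$$(\bar y,\bar\pi)\mapsto\big((1-\nu\gamma_h)\bar y,\ \bar\pi+\nu\bar y\big),$$
and a time step adds $d'$ to $\bar y$. Since $\nu\gamma_h\le1$, both scalars are nonnegative. The total decrease of $\bar y$ is at most $d'\Gamma h_1$, so $\bar\pi=O(1)$.

The error $f=y-\bar ye$ is unchanged by time steps. Since $G_he=\gamma_he+O(1)$, an iteration gives
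$$\|f^+\|\le(1-c\nu h_1)\|f\|+C\nu\bar y+C\eta_kh_1^3.$$
Summing over the iterations yields
$$\|f\|+ch_1\sum\nu\|f\|\le C(1+\epsilon h_1)=o(h_1).$$
Thus $\pi=\bar\pi e+o(1)$. With (22), this gives
$$A^hx_{N-h}=y+G_h\pi+o(h_1)=h\,a\,e+o(h_1),\qquad a:=\bar y/h+\gamma\bar\pi. \tag{23}$$

An iteration changes $a$ by $O(\nu\bar y/h_1)$, so all iterations together change it by $o(1)$. The time step from $h$ to $h-1$ raises it by at least $d'/(h-1)$.

Until an instant begins with $a\ge a_0$, we have $\gamma\bar\pi\le a_0+o(1)$. By (21) and (22), each unprojected iterate then lies in $\mathcal U^h$. By induction, the projection is indeed inactive. Such an instant occurs with $h\ge h_1$, because otherwise $a\ge d'\ln\Gamma-o(1)>a_0$ at $h=h_1$.

From that instant, apply the disturbances that attain $D_h(g)$. By (23),
$$g^\top x_N\ge g^\top A^hx_{N-h}+D_h(g)-U_h(g)\ge h\Big(\frac{a_0}{\sqrt n}-(1-\theta)U(g)-o(1)\Big).$$
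Since $\theta>\theta_0$, this exceeds $\sqrt\alpha$ for small $\epsilon$ and large $h_1$. This contradicts safety and proves (20). The last claim follows from $\eta_k\le C/(h_1(h_1+\omega))$. ∎

**Corollary 2.** *In the setting of Theorem 5, let $\theta_0<\theta<1$ and $\alpha\ge\alpha_0$. For large $N$, the least count of a PGM rule with $\omega_k\equiv\omega$ that is safe from the origin is $\Theta(\omega+\log N)$, uniformly in $\omega\ge0$. With $\omega_k=\min\{\omega,N-k\}$ it is $\Theta(\log N)$.*

**PROOF.** Combine Theorem 4(b), Theorem 2(i), and Theorem 5 with $h_1=\lceil h_0\rceil$. ∎

**Remark 3.** For the scalar integrator with a symmetric input interval, (21) allows $\theta_0$ arbitrarily close to zero. Corollary 2 then holds at every level $\theta\in(0,1)$. For general lossless plants, the necessity of the term $\omega$ at small disturbance levels is not proved here.

## 5 Numerical Example

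Consider the spin stabilization problem of [5,10] with a zero-order hold. The matrix $A$ is a planar rotation by $\phi=0.095$, and $\|B\|=2\sin(\phi/2)/0.95\approx0.09996$. The other data are $\mathcal U=[-0.5,0.5]$, $Q=I$, $R=3$, and the Riccati solution $P$. The plant is lossless, so $p=q=1$.

Since $\phi/\pi$ is irrational, $U(g)=\|B\|\|g\|/\pi$. By Theorem 4, $O(\log N)$ iterations keep the terminal error bounded for every disturbance ball of radius below $\|B\|/\pi\approx0.0318$. No controller does so above this radius.

The instance in [10] has $N=200$, $x_0=(0.9,0.9)$, $\alpha=13.2667$, and $\bar d\le1.58\times10^{-4}$. The constants in the theorems are not explicit, but this instance can be treated by direct calculation.

Take $\omega_0=0$ and put $b_j=A^{-j-1}B$. Then
$$(H_{200}^0)_{jj'}=3\delta_{jj'}+\|B\|^2T_{jj'}\cos(\phi(j-j')),\qquad T_{jj'}=199-\max(j,j').$$
The two largest eigenvalues of $T$ are $t_1=1/(4\sin^2(\pi/798))<16131$ and $t_2=1/(4\sin^2(3\pi/798))<1793$. Its leading unit eigenvector $v$ has monotone nonnegative entries with $v_j^2\le4/399$. Summation by parts gives
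$$\Big|\sum_jv_j^2e^{2\mathrm i\phi j}\Big|\le\frac{4}{399\sin\phi}<0.106.$$
Use $T\preceq t_2I+(t_1-t_2)vv^\top$ and split the cosine into two exponentials. This gives
$$L_{200}^0\le3+\tfrac12\|B\|^2\big(2t_2+1.106(t_1-t_2)\big)<101.$$

One iteration from zero with $\eta_0=1/101$ produces $\mu_j=-(199-j)b_j^\top x_0/101$. These inputs satisfy $|\mu_j|<0.26$, so the projection is inactive. A second summation by parts gives
$$\sum_j(199-j)b_jb_j^\top=\tfrac12\|B\|^2(19900\,I+E),\qquad \|E\|\le199/\sin\phi<2098.$$
With no further iterations, it follows that
$$\|x_{200}\|\le0.12\|x_0\|+200\bar d<0.19.$$

To bound $P$, repeat this linear plan every 200 steps in the unconstrained problem. By (4), a repetition that starts at $x$ costs at most $J_{200}^0(x,0)=200\|x\|^2$. Hence $P\preceq200(1-0.12^2)^{-1}I\preceq203I$, and $F(x_{200})<7.4<\alpha$.

A single iteration therefore guarantees arrival in this instance. Under the operation count used in [10] it takes $8.14\times10^4$ flops, compared with the total of $1.24\times10^7$ reported there.

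## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[2] J.V. Breakwell. The optimum spacing of corrective thrusts in interplanetary navigation. In G. Leitmann, editor, *Optimization Techniques*. Academic Press, 1962.

[3] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

[4] L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9):2100–2111, 2008.

[5] J. Leung and I.V. Kolmanovsky. Time-distributed optimization for shrinking horizon MPC. *IFAC-PapersOnLine*, 56(2):9429–9435, 2023.

[6] D. Liao-McPherson, T. Skibik, J. Leung, I.V. Kolmanovsky, and M.M. Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. *IEEE Transactions on Automatic Control*, 67(5), 2022.

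[7] D. Limon, T. Alamo, F. Salas, and E.F. Camacho. On the stability of constrained MPC without terminal constraint. *IEEE Transactions on Automatic Control*, 51(5):832–836, 2006.

[8] I. McInerney, E.C. Kerrigan, and G.A. Constantinides. Horizon-independent preconditioner design for linear predictive control. *IEEE Transactions on Automatic Control*, 68(1):580–587, 2023.

[9] S. Richter, C.N. Jones, and M. Morari. Computational complexity certification for real-time MPC with input constraints based on the fast gradient method. *IEEE Transactions on Automatic Control*, 57(6), 2012.

[10] S. van Leeuwen and I. Kolmanovsky. Suboptimal shrinking horizon MPC with a lower Hessian condition number from adjustable terminal cost. arXiv:2512.03410, 2025.
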